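# A tight approximation threshold for time-invariant unit commitment with GUB constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study unit commitment over $T$ periods, where each period is a semi-continuous knapsack set with generalized upper bound (GUB) constraints. In our model the unit data do not change over time and excess output is allowed. A unit may have several components, each with a start-up cost that depends on its down time. We prove that the optimal value cannot be estimated within a factor $c\sqrt{\log T}$ in quasi-polynomial time, unless NP has randomized quasi-polynomial algorithms. We then show that this is tight: lifted flow cover inequalities from single periods, added to the single-unit convex hulls, leave a ratio of $O(\sqrt{\log T})$. This bound allows nonconvex nondecreasing production costs, ramping, and minimum up and down times. It requires that minimum down times do not exceed minimum up times, that no cost segment is wider than a ramping limit, and that units may run outside the horizon. If no duration in the data exceeds $T$, it gives a randomized polynomial-time algorithm. For one-component units with constant start-up costs and no ramping limits, the worst ratio of the relaxation drops to $\Theta(\log\log T)$.

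**Keywords** Unit commitment · Generalized upper bounds · Lifted flow covers · Hardness of approximation

**Mathematics Subject Classification** 90C11 · 90C57 · 68Q17 · 68W25

## 1 Introduction

Unit commitment asks for the cheapest way to run a fleet of generators so that demand is met in each of $T$ periods. The cost curve of a generator is split into segments, of which at most one is selected. Each period therefore contributes a semi-continuous knapsack set with GUB constraints. Angulo, Espinoza and Palma [2] derived lifted generalized flow cover inequalities for this set, and found that a few of them close much of the integrality gap. Their experiments use a single period, and they leave the multi-period problem open.

Two questions follow. How much of the optimal value can single-period cuts certify once the periods are linked by start-ups and ramping? Could another efficient method, such as multi-period cuts, certify much more?

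We answer both, in the worst case and up to constant factors, for the model of Sect. 2.1. That model has time-invariant units with several components, and it allows excess output.

- No quasi-polynomial algorithm estimates the optimum within $c\sqrt{\log T}$, unless NP has randomized quasi-polynomial algorithms (Theorem 1). This is our main result, and it applies to every efficiently computable bound.
- Under assumptions (A1)–(A3) below, single-period lifted inequalities and single-unit hulls achieve $O(\sqrt{\log T})$ (Theorem 2). If durations are at most $T$, a randomized polynomial-time algorithm achieves the same ratio (Corollary 1).
- If, in addition, each unit has one component, a constant start-up cost and no ramping limits, the same cuts achieve $O(\log\log T)$. No single-period cuts do better (Theorem 3).

The approximation threshold of the model is thus $\Theta(\sqrt{\log T})$, and inequalities of the kind proposed in [2] attain it. The results are asymptotic, and their constants are not meant to predict gaps on practical instances.

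Section 2 defines the model and the inequalities, and reviews earlier work. Section 3 proves the hardness result. Section 4 proves the upper bounds and treats separation. Section 5 lists open questions. Two longer proofs are in the appendix.

## 2 Definitions and basic polyhedral results

This section fixes the model and the relaxation. Logarithms are binary, and all implied constants are absolute.

### 2.1 The problem

The periods are $\mathcal T=\{0,\dots,T-1\}$, with demands $d_t\ge0$. Padding with zero demands, we take $T=2^H$ and $H\ge2$.

Each unit $g\in G$ has segments $[a_k,a_k+m_k]$, indexed by $k\in M_g=\{(g,1),\dots,(g,n_g)\}$. They satisfy $m_k\ge0$, $a_{g1}>0$ and $a_{gj}+m_{gj}\le a_{g,j+1}$. With $M=\bigcup_gM_g$, the decisions of period $t$ must lie in

$$X_t=\Big\{(x,y)\in\{0,1\}^M\times[0,1]^M:\ \sum_{k\in M}(a_kx_k+m_ky_k)\ge d_t,\ \ y\le x,\ \ \sum_{k\in M_g}x_k\le1\ \ \forall g\Big\}.\tag{1}$$

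The *levels* of $g$ are $0$ and the points of its segments. None of the following data depends on $t$.

*Production.* The production cost is nonnegative and affine on each segment, and it is nondecreasing as the segments are traversed in order. We write $f_g(p)$ for the cost of level $p$ in the lowest segment containing it, with $f_g(0)=0$.

*Ramping.* A *trajectory* of $g$ is a finitely supported sequence of levels $(p(t))_{t\in\mathbb Z}$ with

$$p(t+1)\le U_g^+(p(t)),\qquad p(t-1)\le U_g^-(p(t)).\tag{2}$$

Here $U_g^\pm(p)=p+R_g^\pm$ for $p>0$, where $R_g^\pm\ge0$. The start-up and shut-down limits satisfy $a_{g1}\le U_g^\pm(0)\le a_{g1}+R_g^\pm$. Limits may be infinite.

*Components.* Each $k\in M$ also indexes a component, such as a turbine, with a finite *on-set* $O_k\subset\mathbb Z$. Segment $(g,j)$ can be selected only when components $(g,1),\dots,(g,j)$ are on. A component may be on without being used.

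Each maximal run of $O_k$ has length at least $L_k\ge1$, and each gap between runs has length at least $\ell_k$. The component costs $c_k\ge0$ per period on. It also costs $K_k(\tau)$ for each start after $\tau$ periods off, with $\tau=\infty$ for the first start. The function $K_k$ is nonnegative, nondecreasing and eventually constant. A *one-component* unit is one in which all components but the first are free and unconstrained.

A *schedule* of $g$ consists of a trajectory, its selected segments and compatible on-sets. We choose one schedule per unit so that (1) holds for all $t\in\mathcal T$. We assume that this is possible and call the least total cost $z_{MIP}$. Throughout, we assume the following.

- **(A1)** $\ell_k\le L_k$ for all $k$.
- **(A2)** $m_k\le\min\{R_g^+,R_g^-\}$ for all $k\in M_g$.
- **(A3)** Units may run before and after the horizon, at the usual costs.

For positive ramping limits, (A2) can be met by splitting segments.

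### 2.2 Literature review

Generalized flow covers are due to Van Roy and Wolsey [22]. Their sequence-independent lifting was developed by Gu et al. [12] and extended to GUB constraints in [2]. For one period with nonnegative costs, related inequalities have integrality ratio 2. This was shown by Carr et al. [9] for knapsacks, by Carnes and Shmoys [8] for fixed-charge flows, and by Fielbaum et al. [11] for nonlinear costs. For general covering programs, they give a ratio logarithmic in the number of rows [16].

For several periods, single-unit hulls are studied in [7, 13], and strong NP-hardness is proved in [4]. Albers and Quedenfeld [1] give an approximation scheme for a fixed number of machine types with convex costs. We know of no published multiplicative approximation threshold for the multi-period problem.

Our hardness proof follows the set cover reductions of Lund and Yannakakis [17] and Feige [10]. It uses random sparsification in the spirit of Trevisan [21], and the matching property behind cuckoo hashing [19]. The closest result is that of Khot and Saket [15], who show that covering points of $\{0,1\}^d$ by subcubes is hard within $d^{1-\varepsilon}$. We need a factor linear in $d$. We obtain it for a layered version of that problem, in which the layers become the segments of a GUB.

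The upper bounds use dyadic rounding of time intervals [18], sampling followed by local repair (compare [5, 23]), and pigeonholing on branching numbers, familiar from Bourgain's work [6].

### 2.3 Polyhedral results

A *seed* for period $t$ is a vector $v=(v_g)$ such that each $v_g$ is $0$ or an endpoint of a segment of $g$, and $\Gamma:=d_t-\sum_gv_g>0$. Put

$$\varphi_g(p)=\min\{1,(p-v_g)^+/\Gamma\}.$$

**Proposition 1** *For each $k\in M_g$, let $\alpha_k+\beta_ky\ge\varphi_g(a_k+m_ky)$ for all $y\in[0,1]$. Then the following inequality is valid for $X_t$:*

$$\sum_{k\in M}(\alpha_kx_k+\beta_ky_k)\ge1.\tag{3}$$

*Proof* The outputs $p_g$ of a point of $X_t$ satisfy $\sum_g(p_g-v_g)^+\ge\Gamma$. Hence $\sum_g\varphi_g(p_g)\ge1$. Since $\varphi_g(0)=0$, the left side of (3) is at least this sum. □

These inequalities are not new. For $m_k=0$ they are those of [11]. In general, let $u_g$ be the capacity of $g$. The unused capacities $u_g-p_g$ satisfy a packing row, for which $v$ gives a cover with excess $\Gamma$. In the notation of [2, Eq. (9)], we have $\varphi_g(p)=(\gamma_g-\tilde f(u_g-p,e_g))^+$. Thus (3) comes from lifting every segment with a truncation of their lifting function.

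A *fractional solution* is a finite probability distribution on the schedules of each unit, that is, a point of each single-unit hull. It has an expected cost and expected vectors $(x^t,y^t)$. Let $z_{LP}$ be the infimum of the costs of fractional solutions that satisfy all inequalities (3) in all periods.

## 3 Hardness of approximation

In this section we reduce a covering problem to unit commitment, and then prove that the covering problem is hard. An algorithm *estimates $z_{MIP}$ within $\alpha$* if it returns a number in $[z_{MIP}/\alpha,z_{MIP}]$ with probability at least $2/3$.

**Theorem 1** *There is a constant $c>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$, no algorithm with running time quasi-polynomial in $T$ and the input length estimates $z_{MIP}$ within $c\sqrt{\log T}$ for all large $T$. This holds for multi-component units with $m_k=0$, $L_k=\ell_k=1$, no ramping limits, no production costs, and concave start-up costs that are constant from $\tau=T$ on.*

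### 3.1 Layered subcube cover

An instance of *layered subcube cover* has $N$ elements, each a pair $(i,\xi)$ with $i\in\{1,\dots,\kappa\}$ and $\xi\in\{0,1\}^d$. It also has $n$ sets. A set $S$ is given by one conjunction of literals $C_{S,i}$ for each layer $i$, which may be contradictory. It contains $(i,\xi)$ if $\xi$ satisfies $C_{S,i}$. Let $\mathrm{opt}$ be the least size of a cover, or $\infty$ if there is none.

**Proposition 2** *From such an instance we can build a unit commitment instance of the kind described in Theorem 1, in time polynomial in its horizon $T$, such that*

$$\log T=O\big((\kappa+d)\log(2dNn)\big),\qquad \min\{\mathrm{opt},n\}\le z_{MIP}\le2\,\mathrm{opt}+1.$$

*Proof* Number the literals $h=1,\dots,2d$. Put $\delta=1/(12dN)$, and let $\Lambda$ be the least power of two with $\Lambda\delta\ge2n$. Literal $h$ is represented by the time scale $B_h=\Lambda^{2h-1}$. An *$h$-interval* is an interval $[jB_h,(j+1)B_h)$ with $j\in\mathbb Z$.

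*Demands.* For $\xi\in\{0,1\}^d$, let $E_\xi$ consist of the integers in $[0,\Lambda^{4d})$ whose base-$\Lambda$ digits satisfy, for each $h$:

- digit $2h-1$ is zero if literal $h$ is true at $\xi$;
- digit $2h-2$ is zero if literal $h$ is false at $\xi$.

Then $E_\xi$ meets $\Lambda^{2d-h}$ $h$-intervals if literal $h$ is true, and $\Lambda$ times as many if it is false.

For element $(i,\xi)$, place $\Lambda^{\kappa-i}$ copies of $E_\xi$ in separate aligned windows of length $\Lambda^{4d}$, and call their union $E_{i,\xi}$. Different elements use different windows. The demand is $(n+1)^i$ on $E_{i,\xi}$, and zero outside these sets. Let $T$ be the least power of two that is at least $N\Lambda^{\kappa+4d}$.

Put $N_{ih}=\Lambda^{2d-h+\kappa-i}$. The set $E_{i,\xi}$ meets $N_{ih}$ $h$-intervals if literal $h$ is true, and $\Lambda N_{ih}$ if it is false. It has equally many points in each.

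*Units.* Set $S$ becomes a unit with the $\kappa$ one-point segments $(n+1)^i$. Its component $i$ charges an on-set $O$ the amount

$$\sum_{h\in C_{S,i}}\frac{\delta}{B_hN_{ih}}\,\big|O+[0,B_h)\big|.\tag{4}$$

Component 1 also charges $|O+[0,T)|/T$.

These costs have the required form. Indeed, $|O+[0,B)|$ is the cost of $O$ when $c=1$ and $K(\tau)=\min\{\tau,B-1\}$. If $O$ meets $j$ $h$-intervals, then

$$jB_h/2\le|O+[0,B_h)|\le2jB_h.$$

For the lower bound, take one point from every second interval met.

*Upper bound.* Assign each element $(i,\xi)$ to a set of an optimal cover that contains it. That unit selects segment $i$ on $E_{i,\xi}$, and components are on only when needed. The additional charge is at most 2 per unit used.

Since (4) is subadditive in $O$, we can bound it element by element. In component $i$, all literals are true and each costs at most $2\delta$. In a component $i'<i$, each literal costs at most $2\delta\Lambda^{1-(i-i')}$. Summing over literals and components gives at most $12d\delta=1/N$ per element. Hence $z_{MIP}\le2\,\mathrm{opt}+1$.

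*Lower bound.* Take any solution, and let $\mathcal F$ be the family of units whose first component is ever on. Each of them pays at least 1. If $\mathcal F$ is a cover, the cost is at least $\mathrm{opt}$.

Otherwise, let $(i,\xi)$ be uncovered. Since $n(n+1)^{i-1}<(n+1)^i$, in each period of $E_{i,\xi}$ some unit $S$ selects a segment of index at least $i$. Assign the period to $S$. Components 1 and $i$ of $S$ are on, so $S\in\mathcal F$, and some literal $h\in C_{S,i}$ is false at $\xi$.

If $S$ receives a fraction $s$ of $E_{i,\xi}$, its $i$-th on-set meets at least $s\Lambda N_{ih}$ $h$-intervals. It therefore pays at least $s\Lambda\delta/2\ge sn$. The fractions sum to one, so the total cost is at least $n$. □

### 3.2 A gap linear in the dimension

We use the following consequence of the PCP theorem [3] and parallel repetition [20], in the regular form of [10].

**Label cover.** Let $0<\varepsilon\le1/2$. A 3SAT formula of size $n_0$ can be turned, in time $n_0^{O(\log(1/\varepsilon))}$, into a biregular bipartite graph with sides $V,W$ and a map $\pi_{vw}:\Sigma\to\Sigma'$ for each edge. Here $|\Sigma'|\le|\Sigma|$ and $1/\varepsilon\le|\Sigma|\le\varepsilon^{-O(1)}$. Label $V$ from $\Sigma$ and $W$ from $\Sigma'$, and call an edge satisfied if $\pi_{vw}$ maps the label of $v$ to that of $w$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a fraction $\varepsilon$.

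**Proposition 3** *Let $\nu=64\lceil\log^2n_0\rceil$. A randomized quasi-polynomial reduction maps a formula of size $n_0$, with probability $1-o(1)$, to an integer $Z\ge1$ and an instance of layered subcube cover with*

$$\kappa,d=O(\nu),\qquad N,n\le2^{O(\nu)},\qquad n\ge\nu Z,$$

*such that $\mathrm{opt}\le4Z$ if the formula is satisfiable and $\mathrm{opt}>\nu Z/256$ otherwise.*

*Proof* We may assume that $n_0$ is large. Apply label cover with $\varepsilon=\nu^{-3}$. Put $Z=|V|$ and $q=|\Sigma|$. Then $\nu\le q\le\nu^{C_0}$ for an integer constant $C_0$, and $\log Z=o(\nu)$. Put $\Delta=4(C_0+1)\nu$ and $J=\Delta Z$.

*Construction.* A *player* is a pair $(v,\sigma)\in V\times\{0,1\}^2$. We draw $J$ independent *tests*. A test $e$ consists of:

- a uniform vertex $w\in W$;
- four independent uniform neighbors $v_\sigma$ of $w$, one for each $\sigma\in\{0,1\}^2$;
- a uniform random function $\phi_e:\Sigma'\to\{1,\dots,\nu\}^2$.

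Its players are the four pairs $(v_\sigma,\sigma)$. Its elements are the triples $(e,\xi,\xi')$ with $\xi,\xi'\in\{0,1\}^\nu$.

There is a set $S(v,\sigma,a)$ for each player and each $a\in\Sigma$, so $n=4qZ$. In a test $e$ of that player, the set contains the elements with

$$(\xi_i,\xi'_j)=\sigma,\qquad\text{where }(i,j)=\phi_e(\pi_{vw}(a)).\tag{5}$$

It contains no elements of other tests.

*Layers.* The number of tests of a player is binomial with mean $\Delta$. By the Chernoff bound, with probability at least $1-4Ze^{-\Delta/3}=1-o(1)$, every player has at most $2\Delta$ tests. In that case, greedy coloring divides the tests into $\kappa=8\Delta$ layers such that tests in one layer share no player.

Name each test by a string of $\nu$ bits. Elements are then points of $\{0,1\}^{3\nu}$. In each layer, a set meets at most one test. It is described there by the name of that test and the two literals in (5), or by a contradictory conjunction. We thus have a layered instance of the stated size.

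*Completeness.* Given a satisfying labeling, take for each player the set indexed by the label of its vertex. In every test the four players obtain the same pair $(i,j)$. Their sets cover the four possible values of $(\xi_i,\xi'_j)$. Hence $\mathrm{opt}\le4Z$.

*Soundness.* Suppose that the formula is unsatisfiable. Before drawing the tests, fix a family $\mathcal F$ of at most $\nu Z/256$ triples $(v,\sigma,a)$. It gives each player a list of labels. Call a player *heavy* if its list has more than $\nu/64$ labels. There are at most $Z/4$ heavy players.

Call a test *cheated* if it has no heavy player and $\mathcal F$ covers all its elements. We claim that a random test is cheated with probability at most $2/\nu$.

To prove this, empty the lists of the heavy players. Say that two players of a test *agree* if their lists have intersecting images in $\Sigma'$. For $\sigma\ne\sigma'$, consider the following random labeling. Give $v$ a random label from the list of $(v,\sigma)$. Give $w$ the image of a random label from the list of $(v',\sigma')$, for a random neighbor $v'$. Use arbitrary labels when lists are empty.

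The expected fraction of satisfied edges is at least $(64/\nu)^2$ times the probability that players $\sigma$ and $\sigma'$ of a random test agree. So the probability that some two players agree is at most $6(\nu/64)^2\varepsilon\le1/\nu$.

Now fix the vertices of the test, and suppose that no two players agree. The images of the lists contain at most $\nu/16$ labels, each belonging to exactly one player. Their values under $\phi_e$ are independent uniform edges of a bipartite multigraph on the $2\nu$ coordinates of $(\xi,\xi')$.

Suppose that, for every $s$, any $s$ of these edges touch at least $s$ coordinates. By Hall's theorem, the edges have distinct representatives among their endpoints. Set each representative so that (5) fails for its label. This gives an uncovered element.

An edge lies inside a given set of $s-1$ coordinates with probability at most $(s/2\nu)^2$. Hall's condition therefore fails with probability at most

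$$\sum_{s=2}^{\nu/16}\binom{\nu/16}{s}\binom{2\nu}{s-1}\Big(\frac{s}{2\nu}\Big)^{2s}\le\sum_{s\ge2}\frac s\nu\Big(\frac{e^2}{32}\Big)^s\le\frac1\nu .$$

Here we used $\binom{2\nu}{s-1}\le\frac s\nu\binom{2\nu}{s}$ and $\binom as\le(ea/s)^s$. This proves the claim.

The tests are independent. Hence at least $J/2$ of them are cheated with probability at most $2^J(2/\nu)^{J/2}\le\nu^{-J/4}$. The number of families $\mathcal F$ is at most

$$(1024\,eq/\nu)^{\nu Z/256}\le q^{\nu Z}\le\nu^{C_0\nu Z}.$$

Since $J/4=(C_0+1)\nu Z$, with probability at least $1-\nu^{-\nu Z}$ every family cheats fewer than $J/2$ tests.

When the degree bound also holds, at most $2\Delta\cdot Z/4=J/2$ tests have a heavy player. So every family leaves an element uncovered. □

*Proof of Theorem 1* Compose the two reductions. Then $\log T=O(\nu^2)$, so the instance has size quasi-polynomial in $n_0$. With probability $1-o(1)$, we have $z_{MIP}\le9Z$ for a satisfiable formula and $z_{MIP}\ge\nu Z/256$ otherwise. For a small constant $c$, the ratio $\nu/2304$ exceeds $c\sqrt{\log T}$. An estimate would therefore decide 3SAT. □

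The cheap solution in Proposition 2 stays inside the horizon. Hence Theorem 1 also holds when units must be off outside it.

## 4 The strength of single-period cuts

In this section we prove that Theorem 1 is tight.

**Theorem 2** *In the model of Sect. 2.1, under (A1)–(A3), $z_{MIP}\le O(\sqrt{\log T})\,z_{LP}$.*

We take the maximum of about $\sqrt{\log T}$ samples of each unit's schedule. This leaves some periods short. Since the units are time-invariant, we can repair these periods by copying the outputs of a period with higher demand.

### 4.1 Block costs

For $0\le h\le H$, a *block of height $h$* is a set $[j2^h,(j+1)2^h)\subseteq\mathcal T$. Let $Q(t,h)$ be the block of height $h$ containing $t$, and put $Q(t,-\infty)=\emptyset$. The blocks form a binary tree. We write $N_h(A)$ for the number of blocks of height $h$ that meet $A$.

A *profile* of $g$ assigns to each $t\in\mathcal T$ a level $r(t)$ that some trajectory reaches or exceeds. An *elementary cost* is a function $|\mathcal B(r)|$, where

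$$\mathcal B(r)=\bigcup_{t\in\mathcal T}Q\big(t,h(r(t))\big)$$

and $h$ is a nondecreasing map from levels to $\{-\infty,0,\dots,H\}$ with $h(0)=-\infty$. A *block cost* is a nonnegative sum or integral of elementary costs.

**Proposition 4** *There is an absolute constant $C$ such that each unit has a block cost $\Phi_g$ with the following properties.*

1. *Every profile $r$ is dominated on $\mathcal T$ by the output of a schedule of cost at most $C\Phi_g(r)$.*
2. *Take a schedule of cost $z$. Let $r(t)$ be any point of the segment selected at $t$, or $0$ if none is selected. Then $r$ is a profile, and $\Phi_g(r)\le C\big(z+\sum_tf_g(r(t))\big)$.*

*Proof* Every cost can be expressed through sizes of unions of intervals, and these intervals can be rounded to blocks. The details are in the appendix. □

For a tuple of profiles, put $\Phi(r)=\sum_g\Phi_g(r_g)$. This function is nondecreasing, and it is subadditive under pointwise maxima. For a block $Q$, define $\Phi^Q$ by replacing each $|\mathcal B(r)|$ with $|\mathcal B(r)\cap Q|$. The functions $\Phi^Q$ over the blocks of any one height sum to $\Phi$.

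### 4.2 Sampling

Fix a fractional solution of cost $z$ that satisfies (3), and a number $\lambda\ge6$. We define two random profiles $P^\circ_g$ and $P_g$ for each unit. Both start by drawing a schedule. Whenever segment $k$ is selected in period $t$, the output is then redrawn from a law on that segment with mean $a_k+m_ky^t_k/x^t_k$.

For $P^\circ_g$, this law is supported on the endpoints. Let $v_g(t)$ be the largest number with $\Pr(P^\circ_g(t)\ge v_g(t))\ge1/\lambda$. It is $0$ or an endpoint. Put $\Gamma_t=d_t-\sum_gv_g(t)$.

If $\Gamma_t\le0$, use the same law for $P_g$. Otherwise $v(t)$ is a seed, and we use a law with the prescribed mean that maximizes the expectation of $\varphi_g$. The maximum is the value of the concave envelope of $\varphi_g$ on the segment. The only concave kink of $\varphi_g$ is at $v_g(t)+\Gamma_t$, so this law can be supported on that point and the endpoints. No endpoint then has more mass than under the law used for $P_g^\circ$.

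Choose supporting lines of the envelopes as coefficients in (3). For $\Gamma_t>0$ we obtain

$$\sum_g\mathbb E\,\varphi_g(P_g(t))\ge1,\qquad \Pr\big(0<\varphi_g(P_g(t))<1\big)\le\Pr\big(P^\circ_g(t)>v_g(t)\big)<\frac1\lambda.\tag{6}$$

Independently for each $g$, draw a Poisson number, with mean $\lambda$, of independent copies of $P_g$. Let $r_g$ be the pointwise maximum of $v_g$ and these copies.

Production costs are affine on segments, so redrawing does not increase their expectation. By Proposition 4, $\mathbb E\Phi(P^\circ)$ and $\mathbb E\Phi(P)$ are at most $2Cz$. Each point of $\mathcal B(v_g)$ lies in $\mathcal B(P_g^\circ)$ with probability at least $1/\lambda$, so $\Phi(v)\le\lambda\,\mathbb E\Phi(P^\circ)$. Hence

$$\mathbb E\,\Phi(r)\le4C\lambda z.\tag{7}$$

**Proposition 5** *Let $\Gamma_t>0$, and let $G'\subseteq G$ satisfy $\sum_{g\in G'}\mathbb E\varphi_g(P_g(t))\ge\mu$. Then*

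$$\Pr\Big(\sum_{g\in G'}\big(r_g(t)-v_g(t)\big)<\Gamma_t\Big)\le e^{1-\lambda\mu/3}.$$

*Proof* All sums are over $G'$. Call a copy *large* if $\varphi_g(P_g(t))=1$, and *small* if this value is in $(0,1)$. Large and small copies form independent Poisson processes. Let $\mu_1=\sum_g\Pr(\text{large})$ and $s_g=\mathbb E[\varphi_g(P_g(t));\text{ small}]$, so that $\mu_1+\sum_gs_g\ge\mu$.

Let $Y_g$ be the largest value of $\varphi_g$ among the small copies of $g$, or $0$ if there are none. By (6), the expected number of small copies is at most 1. Since $1-e^{-u}\ge(1-1/e)u$ on $[0,1]$, we get $\mathbb EY_g\ge(1-1/e)\lambda s_g$. The same inequality gives

$$\mathbb Ee^{-Y_g}\le1-(1-1/e)^2\lambda s_g\le e^{-\lambda s_g/3}.$$

The event in the statement requires that there be no large copy and that $\sum_gY_g<1$. Its probability is therefore at most $e^{-\lambda\mu_1}\cdot e\prod_ge^{-\lambda s_g/3}$. □

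Call $t$ *served* if $\sum_gr_g(t)\ge d_t$. Each period is unserved with probability at most $\eta:=e^{1-\lambda/3}$.

### 4.3 Repair

Put $b=\lceil\sqrt H\rceil$ and $\rho=16^b$. Call a nonempty set $A\subseteq\mathcal T$ *regular* if

$$|A'|\,N_h(A)\le\rho\,|A|\,N_h(A')\qquad\text{for all }A'\subseteq A\text{ and all }h.\tag{8}$$

**Proposition 6** *Every nonempty $E\subseteq\mathcal T$ has a regular subset $A$ with $|A|\ge4^{-b}|E|$.*

*Proof* For $i=1,\dots,b$, put $h_i=\min\{ib,H\}$. Give each $t\in E$ the sequence

$$s_i(t)=\big\lfloor b^{-1}\log|E\cap Q(t,h_i)|\big\rfloor .$$

It is nondecreasing, with values in $\{0,\dots,b\}$. There are at most $\binom{2b}{b}\le4^b$ such sequences. Let $A$ be a largest class with a common sequence $(s_i)$.

Given $h$, choose $i$ with $h\le h_i\le h+b$. A block $Q$ of height $h$ has $|A\cap Q|\le2^{b(s_i+1)}$. Also,

$$N_h(A)\le2^bN_{h_i}(A)\le2^b|E|\,2^{-bs_i}.$$

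Thus $|A\cap Q|\,N_h(A)\le4^b|E|\le\rho|A|$. Summing over the blocks that meet $A'$ gives (8). □

*Proof of Theorem 2* We attach a list of regular sets to each block $Q$. Start with $E=Q$, and take $A\subseteq E$ as in Proposition 6. Sort $A$ by demand. Let $A^-$ be its first $\lceil|A|/2\rceil$ periods, and $A^+$ its last $\lceil|A|/2\rceil$. Delete $A^-$ from $E$, and repeat until $E$ is empty.

The list has at most $I:=2H4^b$ members, and the sets $A^-$ partition $Q$. For each member of each list, independently choose a uniform *representative* $t^*\in A^+$. It satisfies $d_{t^*}\ge d_t$ for all $t\in A^-$.

Call $Q$ *good* if all its representatives are served, and *bad* otherwise. A block is bad with probability at most $I\eta$. We *repair* every good block that has a bad child. This means that, for each member of its list and each unit $g$, we raise the profile on $A^-$ to at least the original value $r_g(t^*)$.

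*Feasibility.* Suppose that the root is good. An unserved period is a bad block of height 0. Its lowest good ancestor has a bad child and is repaired. The period then receives the outputs of a served period with at least the same demand. So the repaired profiles meet all demands.

*Cost of one repair.* Fix $r$, a block $Q$, a member $A$ of its list, and an elementary cost of a unit $g$. Let $A_h=\{t\in A:h(r_g(t))=h\}$. The representative lies in $A_h$ with probability at most $2|A_h|/|A|$.

If $h$ is at least the height of $Q$, copying adds nothing to $\mathcal B(r_g)$, because $Q(t,h)=Q(t^*,h)$ for all $t\in Q$. Otherwise it adds at most $2^hN_h(A)$ points. By (8), the expected addition is at most

$$\sum_{0\le h<\mathrm{height}(Q)}2\rho\,2^hN_h(A_h)\le2\rho H\,|\mathcal B(r_g)\cap Q|.$$

Given $r$, carrying out all the copying in $Q$ therefore raises $\Phi$ by at most $2\rho HI\,\Phi^Q(r)$ in expectation.

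*Total cost.* Let $u_Q(r)$ be the probability, given $r$, that a child of $Q$ is bad. The representatives of $Q$ are independent of those of its children. So the expected increase due to $Q$ is at most $2\rho HI\,\mathbb E[\Phi^Q(r)u_Q(r)]$.

For each of the finitely many possible values of each $P_g$, count the copies taking that value. These counts are independent. The function $\Phi^Q(r)$ is nondecreasing in them, and $u_Q(r)$ is nonincreasing. By Harris's inequality [14], two such functions of independent variables have nonpositive covariance. Hence

$$\mathbb E[\Phi^Q(r)u_Q(r)]\le2I\eta\,\mathbb E\Phi^Q(r).$$

Summing over the blocks of heights $1,\dots,H$ bounds the expected total increase by $4\rho H^2I^2\eta\,\mathbb E\Phi(r)$.

Since $\log(4\rho H^2I^2)=O(\sqrt H)$, some $\lambda=O(\sqrt H)$ makes $4\rho H^2I^2\eta\le1$. The root is then bad with probability at most $1/4$. By (7) and Markov's inequality, with probability at least $1/2$ the repaired profiles meet all demands and have block cost at most $32C\lambda z$. Proposition 4 turns them into schedules of cost $O(\lambda z)$. □

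The same method gives a much smaller ratio for simpler units.

**Theorem 3** *Assume (A1)–(A3). Suppose that every unit has one component, a constant start-up cost and no ramping limits, including at start-up and shut-down. Then $z_{MIP}\le O(\log\log T)\,z_{LP}$. For infinitely many $T$ this order is attained, even if $(x^t,y^t)\in\operatorname{conv}X_t$ is imposed in every period.*

*Proof* Each unit now has a single commitment time scale, so regular sets are not needed. The details are in the appendix. □

### 4.4 Algorithmic separation

We say that *durations are at most $T$* if three conditions hold: $L_k\le T$ for all $k$; each $K_k$ is constant from $T$ on; and every level attained by a trajectory is attained at time 0 by one supported in $[-T,T]$. The instances of Theorem 1 satisfy these conditions.

**Corollary 1** *Assume (A1)–(A3), rational data, and durations at most $T$. A randomized algorithm, polynomial in $T$ and the input length, finds with probability at least $1/3$ a solution of cost $O(\sqrt{\log T})\,z_{MIP}$. In the setting of Theorem 3, the factor is $O(\log\log T)$.*

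*Proof* We first replace the single-unit hulls by a compact substitute. The least trajectory dominating a profile is supported in the window $[-T,2T)$.

Once the segments in this window are fixed, the outputs are subject only to bounds and difference constraints. At a vertex, each positive output is an endpoint or some $U_g^\pm(0)$, plus at most $3T$ terms $\pm R_g^\pm$. There are polynomially many such values. So the hull of the vectors $(x,y)$ of these trajectories is a projection of the flow polytope of a polynomial-size layered network.

For $k=(g,j)$, put $u_k(t)=\sum_{j'\ge j}x^t_{gj'}$. Charge component $k$ the amount

$$\int_0^1\hat D_k(\{t:u_k(t)>\theta\})\,d\theta,$$

with $\hat D_k$ from (9) in the appendix. This is a nonnegative combination of maxima of the numbers $u_k(t)$. Only distances below $3T$ occur, so the function $\tilde\psi$ defining $\hat D_k$ can be computed on that range and truncated there.

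We obtain a linear program of polynomial size. Replacing the trajectories of an optimal solution by the least ones that dominate them on $\mathcal T$ gives a point of cost $O(z_{MIP})$ that satisfies (3).

Conversely, take a feasible flow, and order the pairs (segment, output) naturally. Draw one uniform $\theta$, and select the upper $\theta$-quantile in every period. Since $U_g^\pm$ are nondecreasing, these quantiles satisfy (2). Complete them with cheapest on-sets, which are shortest paths. The result is a fractional solution with the same $(x,y)$ and at most a constant times the charged cost.

It remains to enforce (3). Our proofs use only one seed per period, namely the seed $v(t)$ determined by the point itself. Its most violated inequality can be read off the concave envelopes.

Following [9], run the ellipsoid method with an oracle that returns such an inequality if one is violated, and otherwise accepts the point. All returned inequalities are valid. Binary search on the cost therefore finds an accepted point of cost $O(z_{MIP})$. We round it as above. The final profiles are converted into schedules by the same shortest-path computations, with the profile values as additional bounds. □

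## 5 Final comments

For time-invariant multi-component units with excess output allowed, under (A1)–(A3) and with durations at most $T$, we determined the approximation threshold to be $\Theta(\sqrt{\log T})$. The lower bound assumes that NP has no randomized quasi-polynomial algorithms. Under that assumption, no efficient method improves the worst-case order achieved by single-period lifted flow covers.

Several questions remain open.

- Does Theorem 1 hold for one-component units? Proposition 2 with $\kappa=1$, applied to the instances of [15], gives the factor $(\log T)^{1/2-\varepsilon}$.
- In the setting of Theorem 3, can multi-period cuts give a constant ratio in polynomial time?
- Which bounds survive exact demand balance, prescribed initial states or a transmission network?

## Appendix: Extended proofs

### Proof of Proposition 4

Fix a unit. We write $\approx$ for equality up to absolute constant factors.

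*Step 1: one component.* For a finite set $O$, let $D(O)$ be the least cost of a feasible on-set containing $O$. Let $D^\circ(O)$ be the corresponding minimum when the up and down times are dropped and each start costs an additional $cL$.

Feasible runs have length at least $L$, so $D^\circ\le2D$. Conversely, given any on-set, extend each run by $L-1$ periods and fill the gaps shorter than $\ell$. By (A1), this adds fewer than $2L$ periods per original run. Every remaining start is an original start with no longer a down time. Thus $D\le2D^\circ$.

Put $\epsilon(1)=c$, and $\epsilon(s)=c+cL+K(s-1)$ for $2\le s\le\infty$. Let $\psi(s)$ be the least value of $\sum_i\epsilon(s_i)$ over positive integers with $\sum_is_i=s$. For $O\neq\emptyset$,

$$D^\circ(O)=\epsilon(\infty)+\sum\psi(s),$$

where the sum is over the distances $s$ between consecutive points of $O$.

The function $\psi$ is nondecreasing, subadditive and at most $\epsilon(\infty)$. Put $\tilde\psi(0)=0$ and $\tilde\psi(s)=\inf_{w\ge1}\psi(w)(1+s/w)$ for $s\ge1$. This standard concave majorant is nondecreasing and satisfies $\psi\le\tilde\psi\le2\psi$. Hence

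$$\tilde\psi(s)=\sum_{w\ge1}\omega_w\min\{s,w\},\qquad\omega_w\ge0,\qquad\sum_ww\,\omega_w\le2\epsilon(\infty).$$

For nonempty $O$ we have $|O+[0,w)|=w+\sum\min\{s,w\}$. We conclude that

$$D(O)\approx\hat D(O):=\epsilon(\infty)\,\mathbf 1[O\ne\emptyset]+\sum_w\omega_w|O+[0,w)|.\tag{9}$$

*Step 2: least trajectories.* On the set of levels, the maps $U^\pm$ are nondecreasing and continuous, and $U^\pm(p)\ge p$. So trajectories are closed under shifts, finite maxima and pointwise infima.

For a level $P$ that can be reached or exceeded, let $\chi_P$ be the least trajectory with $\chi_P(0)\ge P$. Replacing $p(s)$ by the minimum of $p$ between $0$ and $s$ preserves (2). Hence $\chi_P$ is nonincreasing away from $0$.

The least trajectory dominating a profile $r$ is $\hat r(s)=\max_t\chi_{r(t)}(s-t)$. For $k=(g,j)$, let $W_k$ be the set of positive levels that lie above all segments of index less than $j$. Define

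$$F(r)=\sum_sf(\hat r(s))+\sum_k\hat D_k(\{s:\hat r(s)\in W_k\}).$$

*Step 3: the two properties hold for $F$.* For property 1, use $\hat r$ with the lowest possible segments and cheapest on-sets, and apply (9).

For property 2, let $p$ and $(O_k)$ belong to the given schedule. Extend $r$ by zero, and put

$$\bar p(t)=\max\{r(t),p(t-1),p(t),p(t+1)\}.$$

By (A2), $r(t\pm1)\le U^\pm(p(t\pm1))\le U^\pm(\bar p(t))$. The shifts of $p$ are trajectories, so $\bar p$ is a trajectory. Thus $r$ is a profile and $\hat r\le\bar p$. Moreover,

$$\sum f(\bar p)\le\sum f(r)+3\sum f(p),\qquad\{s:\bar p(s)\in W_k\}\subseteq O_k+\{-1,0,1\}.$$

The function $\hat D_k$ is monotone, and widening a set in this way at most triples it. Property 2 follows.

*Step 4: $F$ is equivalent to a block cost.* Let $W$ be an upward closed set of positive levels, and let $w\ge1$. The sets

$$\mathcal I(P)=\{s:\chi_P(s)\in W\}+[0,w)$$

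increase with $P$. Each is empty or an interval containing $0$.

Write $f(p)=\int_0^\infty\mathbf 1[f(p)>\theta]\,d\theta$. Then $F$ is a nonnegative combination of two kinds of terms. The first kind indicates that $\max_tr(t)$ lies in an upward closed set of positive levels. It equals $1/T$ times an elementary cost with $h\in\{-\infty,H\}$. The second kind is

$$\Psi(r)=\Big|\bigcup_t\big(t+\mathcal I(r(t))\big)\Big|.$$

Put $h(P)=\min\{H,\lfloor\log|\mathcal I(P)|\rfloor\}$ and $\Psi_0(r)=\max_t|\mathcal I(r(t))|$. The function $\Psi_0$ is a sum of terms of the first kind. It therefore suffices to show that $\Psi(r)\approx|\mathcal B(r)|+\Psi_0(r)$.

If $\Psi_0(r)\ge T$, both sides lie between $\Psi_0(r)$ and $2\Psi_0(r)$. Otherwise, $t+\mathcal I(r(t))$ and $Q(t,h(r(t)))$ are either both empty, or both contain $t$ and have lengths within a factor 2. Each of the two unions is then covered by extending every maximal run of the other by twice its length on each side. Their sizes are thus within a factor 5. Since $\Psi_0\le\Psi$, the claim follows. □

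### Proof of Theorem 3

*Upper bound.* In the preceding proof we now have $\hat r=r$ and $\psi(s)=\min\{cs,\epsilon_g\}$, where $\epsilon_g=c+cL+K$. Let $h_g$ be the largest $h\le H$ with $c2^h\le\epsilon_g$.

Separating the distances within blocks from those between blocks gives $D^\circ(O)\le2\epsilon_gN_{h_g}(O)$. Keeping one point from every second block met gives $D^\circ(O)\ge\epsilon_gN_{h_g}(O)/4$. We can therefore take

$$\Phi_g(r)=\sum_tf_g(r(t))+\epsilon_gN_{h_g}(\operatorname{supp}r).$$

Sample as in Sect. 4.2. For a block $Q$, call $g$ *slow* if $h_g$ is at least the height of $Q$, and *fast* otherwise. Let $E$ be the set of periods $t\in Q$ with $\Gamma_t>0$ in which the slow units contribute at least $1/2$ to the sum in (6).

For $t\in E$, put $d'_t=d_t-\sum_{g\text{ fast}}v_g(t)$. Call $t$ *$Q$-served* if $\sum_{g\text{ slow}}r_g(t)\ge d'_t$. By Proposition 5, this fails with probability at most $\eta=e^{1-\lambda/6}$.

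Build the list of $Q$ as before, but start from $E$, always let $A$ be the whole remaining set, and sort by $d'$. The list has at most $H+1$ members. Call $Q$ good if all its representatives are $Q$-served. Again we repair every good block with a bad child. A repair now has two parts.

1. Copy the outputs of the slow units from each representative to its set $A^-$.
2. For each fast unit, draw a fresh Poisson number, with mean $(2H+4)\lambda$, of copies of $P_g$. Raise the profile on $Q$ to at least their maximum.

The first part meets the demands in $E$. In any other period of $Q$ with $\Gamma_t>0$, the fast units contribute at least $1/2$ to (6). The second part consists of $2H+4$ independent rounds of the original sampling. For $\lambda\ge12$, it fails in that period with probability at most $e^{-2H-4}$. There are at most $HT$ relevant pairs $(Q,t)$, so the probability of any such failure is at most $1/8$.

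At height 0 all units are slow, so an unserved period is a bad block. As before, all demands are met if the root is good and no such failure occurs.

Copying does not change $N_{h_g}$ for a slow unit. Given $r$, its expected production cost is at most $\Phi^Q(r)$ per list member, because $|A^-|=|A^+|$. For a fast unit, the restriction of $P_g$ to $Q$ has cost $\Phi_g^Q(P_g)$. So the fresh copies cost at most $(2H+4)\lambda\,\mathbb E\Phi^Q(P)$ in expectation.

A child of $Q$ is bad with probability at most $2(H+1)\eta$. Use Harris's inequality for the first part and independence for the second. The expected total cost of the repairs is then $O(H^3\eta\lambda z)$.

Some $\lambda=O(\log H)$ makes $H^3\eta\le1/8$, and then the root is bad with probability at most $1/8$. Markov's inequality gives a solution of cost $O(\lambda z)$ with probability at least $1/2$.

*Lower bound.* Take an even number $n$ of units. Let $\sigma_1,\dots,\sigma_N$ be all subsets of $n/2$ units, and put $\Lambda=nN$. For each $j$, create $\Lambda^{N-j}$ periods of *class $j$*, with demand $(n+1)^j$. After padding, $\log\log T=O(n)$.

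Each unit has $c=0$, $K=1$, $L=\ell=1$, and the one-point segments $(n+1)^j$. Segment $j$ of unit $g$ costs $\Lambda^{j-N}/N$ if $g\in\sigma_j$, and $\Lambda$ times as much otherwise. These costs are nondecreasing in $j$.

Consider the schedule in which $g$ starts once, stays on, and selects segment $j$ in the periods of class $j$ whenever $g\in\sigma_j$. It costs at most 2. Give it probability $2/n$, and give the remaining probability to the empty schedule. The total cost is at most 4. In each period of class $j$, the vector $(x^t,y^t)$ is the average of $n/2$ points of $X_t$.

Now take an integer solution. If it starts more than $n/2$ units, it costs more than $n/2$. Otherwise some $\sigma_j$ contains no started unit. Each period of class $j$ needs a unit in a segment of index at least $j$, and this unit is outside $\sigma_j$. These periods cost at least $\Lambda/N=n$ in total. The ratio is therefore at least $n/8=\Omega(\log\log T)$. □

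## References

1. Albers, S., Quedenfeld, J.: Algorithms for right-sizing heterogeneous data centers. arXiv:2107.14692 (2021)
2. Angulo, A., Espinoza, D., Palma, R.: Sequence independent lifting for mixed knapsack problems with GUB constraints. Math. Program. **154**, 55–80 (2015)
3. Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. J. ACM **45**, 501–555 (1998)
4. Bendotti, P., Fouilhoux, P., Rottner, C.: On the complexity of the unit commitment problem. Ann. Oper. Res. **274**, 119–130 (2019)
5. Bosman, T., Olver, N.: Improved approximation algorithms for inventory problems. arXiv:1912.00101 (2019)
6. Bourgain, J.: On the Erdős–Volkmann and Katz–Tao ring conjectures. Geom. Funct. Anal. **13**, 334–365 (2003)
7. Brandenberg, R., Huber, M., Silbernagl, M.: The summed start-up costs in a unit commitment problem. arXiv:1503.01281 (2015)
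8. Carnes, T., Shmoys, D.B.: Primal-dual schema for capacitated covering problems. Math. Program. **153**, 289–308 (2015)
9. Carr, R.D., Fleischer, L.K., Leung, V.J., Phillips, C.A.: Strengthening integrality gaps for capacitated network design and covering problems. In: Proc. SODA, pp. 106–115 (2000)
10. Feige, U.: A threshold of ln n for approximating set cover. J. ACM **45**, 634–652 (1998)
11. Fielbaum, A., Morales, I., Verschae, J.: A water-filling primal-dual algorithm for approximating non-linear covering problems. arXiv:1912.12151 (2019)
12. Gu, Z., Nemhauser, G., Savelsbergh, M.: Lifted flow cover inequalities for mixed 0–1 integer programs. Math. Program. **85**, 439–468 (1999)
13. Guan, Y., Pan, K., Zhou, K.: Polynomial time algorithms and extended formulations for unit commitment problems. arXiv:1608.00042 (2016)
14. Harris, T.E.: A lower bound for the critical probability in a certain percolation process. Proc. Camb. Philos. Soc. **56**, 13–20 (1960)
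15. Khot, S., Saket, R.: Hardness of minimizing and learning DNF expressions. In: Proc. FOCS (2008)
16. Kolliopoulos, S.G., Young, N.E.: Approximation algorithms for covering/packing integer programs. J. Comput. Syst. Sci. **71**, 495–505 (2005)
17. Lund, C., Yannakakis, M.: On the hardness of approximating minimization problems. J. ACM **41**, 960–981 (1994)
18. Meyerson, A.: The parking permit problem. In: Proc. FOCS (2005)
19. Pagh, R., Rodler, F.F.: Cuckoo hashing. J. Algorithms **51**, 122–144 (2004)
20. Raz, R.: A parallel repetition theorem. SIAM J. Comput. **27**, 763–803 (1998)
21. Trevisan, L.: Non-approximability results for optimization problems on bounded degree instances. In: Proc. STOC (2001)
22. Van Roy, T.J., Wolsey, L.A.: Valid inequalities for mixed 0–1 programs. Discrete Appl. Math. **14**, 199–213 (1986)
23. Varadarajan, K.: Weighted geometric set cover via quasi-uniform sampling. In: Proc. STOC (2010)
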